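# Partial Order Reduction with Generic Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced semantics of Baelde, Delaune and Hirschi keeps one ordering of each concrete execution of a security protocol. A symbolic tool may still face $n!$ interleavings of $n$ roles, because the attacker can paste any output into any unchecked field of an input.

We show that such dependencies can be ignored when checking trace equivalence of action-deterministic processes over the standard primitives (pairs, encryption, signatures and hashes). Else branches and replication are allowed, and no typing or tagging is assumed. We use unification to associate a flow graph with each process. Two consecutive actions of a shortest attack can be exchanged, possibly with different messages, unless an edge joins them. If the union of the two graphs is acyclic and there is no replication, one deterministic scheduler suffices. The data edges can be over-approximated in polynomial time. For the private authentication protocol with $n$ responders, this leaves one interleaving, whereas every reduction that preserves final configurations needs $n!$.

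## 1 Introduction

Privacy properties of security protocols are usually stated as trace equivalences. For a bounded number of sessions, tools such as Apte and DeepSec [9] decide them by symbolic execution. They enumerate interleavings and leave the attacker's messages to a constraint solver, so the number of interleavings is a major part of their cost.

Baelde, Delaune and Hirschi [5, 6] reduce this number for action-deterministic processes. They fix priorities between actions, and allow an input to be overtaken only if its message could not have been built earlier. The result is optimal for concrete traces: one ordering of each execution survives.

This can leave every symbolic interleaving in place. A role that receives a nonce has no way to check it, so the attacker may put the latest output of another role in that field. The input then depends on this output, whatever recipe is used. For $n$ such roles, each of the $n!$ orders is the only order of some execution.

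We ask whether an attack ever needs such a dependency. For equivalence the answer is not obvious. The attacker may compare ciphertexts that contain the unchecked field. Moreover, the two processes perform different tests, and simplifying a message for one of them may send the other into an else branch.

*Contributions.* We call a dependency *generic* if it appears after unifying terms of one process. We prove that only generic dependencies matter for action-deterministic processes over the standard primitives (Theorem 8). This yields a reduction that is applied without calling the solver (Theorem 10). For replication-free processes with an acyclic flow graph, it removes all scheduling choices (Theorem 11). For roles with one input and at most one output, we determine exactly how many orders a given cyclic graph requires (Proposition 12). We also give a polynomial-time analysis that bounds the generic dependencies, and apply it to private authentication (Theorem 14).

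Unlike [5], we do not treat arbitrary equational theories. Our bounds count interleavings, and we report no implementation.

*Outline.* Section 2 presents the model and Section 3 defines flow graphs. Section 4 gives the commutation theorem, from which Section 5 derives the reductions. Section 6 contains the static analysis and the case study. Related work is discussed in Section 7, and Section 8 concludes. The two longer proofs are in the appendices.

## 2 Model for security protocols

We use the calculus of [5], with failing destructors as in Apte [6] and with tests written as pattern matching.

### 2.1 Syntax

There are infinite sets of channels, variables, handles, *private names* and *attacker names*. Attacker names do not occur in processes or initial frames. The *constructors* are $\langle\cdot,\cdot\rangle$, $\mathsf{senc}$, $\mathsf{aenc}$, $\mathsf{sign}$, $\mathsf{pk}$, $\mathsf{vk}$, and finitely many free symbols, including a hash $\mathsf h$ and some constants.

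*Terms* are built from names and variables by constructors. *Messages* are terms without variables. A term is *opaque* if it is a private name, or if its head is a constructor other than pairing. A *box* is a term with head $\mathsf{senc}$, $\mathsf{aenc}$ or $\mathsf{sign}$. We set

$$\mathrm{key}(\mathsf{senc}(m,k))=k,\qquad \mathrm{key}(\mathsf{aenc}(m,\mathsf{pk}(k)))=k,\qquad \mathrm{key}(\mathsf{sign}(m,k))=\mathsf{vk}(k).$$

Other boxes have no key.

The *destructors* are the two projections and the symbols $\mathsf{open}_f$. Applied to a box with head $f$ and to its key, $\mathsf{open}_f$ returns the first argument of the box. Otherwise it fails, and so does a projection applied to a non-pair.

A *frame* maps handles to messages. A *recipe* is built from handles and attacker names by constructors and destructors, and it fails if any of its destructors fails. The values of successful recipes are *deducible* from the frame.

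Processes are given by

$$P,Q ::= 0 \mid (P\,|\,Q) \mid \mathtt{in}(c,x).P \mid \mathtt{out}(c,u).P \mid \mathtt{if}\ u\ \mathtt{matches}\ p\ \mathtt{then}\ P\ \mathtt{else}\ Q \mid\ !^{a}_{\vec c,\vec n}P .$$

Here $u$ and $p$ are terms, and the variables of $p$ that are not already bound become bound in $P$. Equality tests, decryption and signature verification are special cases of matching. The last construct starts copies of $P$ with fresh public channels $\vec c$ and fresh private names $\vec n$.

### 2.2 Semantics

A *configuration* consists of a multiset of closed processes and a frame. Tests, parallel compositions and null processes are resolved silently and at once. There are three kinds of action:

- $\mathtt{in}(c,M)$ feeds an input with the value of a successful recipe $M$;
- $\mathtt{out}(c,w)$ adds an output to the frame under a fresh handle $w$;
- $\mathtt{sess}(a,\vec c)$ starts a session.

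The *skeleton* of an action consists of its kind, its channel and, for a session, the length of $\vec c$. A configuration is *action-deterministic* if no reachable configuration contains two processes that start with the same skeleton. A trace then determines its execution.

The *site* of an action in a trace is $(\kappa,j)$ if it is the $j$-th action with skeleton $\kappa$. Up to renaming, we assume that the fresh handle, channels and names created by an action depend only on its site. A site is *ready* after a trace if an action at that site can come next. The *interleaving* of a trace is its sequence of sites.

### 2.3 Equivalences

Two frames with the same domain are *statically equivalent* if the same recipes succeed in both, and the same pairs of successful recipes have equal values.

From now on, **$A$ and $B$ are action-deterministic configurations**, and $X$ stands for either of them. They are *trace equivalent*, written $A\approx B$, if they execute the same traces with statically equivalent resulting frames.

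**Definition 1.** A *witness* is a trace executed by both $A$ and $B$, after which either their ready sites differ or their frames are not statically equivalent.

**Lemma 2.** If one configuration executes $\mathsf{tr}$ and no proper prefix of $\mathsf{tr}$ is a witness, then both execute $\mathsf{tr}$. Hence $A\approx B$ if, and only if, there is no witness.

*Proof.* We argue by induction on $\mathsf{tr}$. The next site is ready on both sides, and its recipe, if any, succeeds on both sides. So the absence of witnesses implies $A\approx B$. Conversely, a witness gives either inequivalent frames or an extension that only one side executes. ∎

## 3 Generic dependencies

A *path* $\pi$ of $X$ over an interleaving $\sigma$ is obtained by executing $\sigma$ symbolically. Each input receives a fresh variable. We choose a process for each action and a branch for each test. The tests taken positively must have a most general unifier (mgu), which we apply everywhere.

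Up to renaming, there are finitely many paths over $\sigma$. Each provides:

- a term $u_e$ for every input or output site $e$ of $\sigma$, where entries of the initial frame count as outputs that come first;
- a set of *failed tests* $(u,p)$, in which the variables bound by $p$ are *local* and occur nowhere else;
- a final set of ready sites.

Every non-local variable occurs in an input, and every variable of an output occurs in an earlier input.

The configuration $X$ executes a trace over $\sigma$ exactly when there are a path and a ground substitution $\lambda$ with two properties. First, the recipe at each input $e$ evaluates to $u_e\lambda$ in the frame formed by the instantiated outputs. Second, no failed test *matches under* $\lambda$, that is, no extension of $\lambda$ to its local variables gives $u\lambda=p\lambda$. By action-determinism, this path is unique.

We now collect the comparisons that the process or the attacker might make along a path. Unifying opaque subterms is an idea from the typing results of [3, 11].

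**Definition 3.** The *pool* of a path $\pi$ consists of:

- the opaque subterms of its terms $u_e$ and of its failed tests;
- $\mathsf{vk}(k)$, for each such subterm $\mathsf{sign}(m,k)$;
- $\mathsf{pk}(y_v)$, where $y_v$ is a fresh variable, for each such subterm $v=\mathsf{aenc}(m,k)$.

The *optional equations* of $\pi$ are $u=p$ for each failed test, $k=\mathsf{pk}(y_v)$ for each $v=\mathsf{aenc}(m,k)$ as above, and all equations between two terms of the pool.

A *generic instance* of $\pi$ is $\pi\mu$, where $\mu$ is an mgu of a set of optional equations. For deduction in $\pi\mu$, variables are regarded as attacker names. The instance is *feasible* if each input term is deducible from the earlier output terms.

A generic instance need not be an execution, since it may make a failed test true.

**Definition 4.** The *flow graph* $G_X$ has the sites as vertices, and two kinds of edge.

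- There is a *control edge* $e\to e'$ if, in some execution of $X$, the site $e'$ is ready just after $e$ but not just before.
- There is a *data edge* $o\to i$, from an output site to an input site, if some path over an interleaving $\sigma_1.o.i.\sigma_2$ has a feasible generic instance in which the term at $i$ is not deducible from the outputs preceding $o$.

We write $G$ for $G_A\cup G_B$, or for any graph that contains it.

**Example 5.** Consider the roles $\mathtt{in}(c_j,x_j).\mathtt{out}(c_j,\mathsf{senc}(x_j,k_j))$ for $1\le j\le n$, with distinct private keys. By forwarding each ciphertext to the next role, the attacker can make any of the $n!$ orders the only possible one. However, no solvable set of optional equations instantiates any $x_j$. There is no data edge.

**Example 6.** Let $S=\mathtt{in}(c,x_0).\mathtt{out}(c,n)$, let $\mathsf a,\mathsf b$ be constants, and take empty initial frames. Consider

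$$\begin{aligned}
A&=S\mid \mathtt{in}(d,x).\mathtt{in}(d,y).\ \mathtt{if}\ x=y\ \mathtt{then}\ \mathtt{out}(d,\mathsf a)\ \mathtt{else\ if}\ y=n\ \mathtt{then}\ \mathtt{out}(d,\mathsf b),\\
B&=S\mid \mathtt{in}(d,x).\mathtt{in}(d,y).\ \mathtt{if}\ y=n\ \mathtt{then}\ \mathtt{out}(d,\mathsf b)\ \mathtt{else\ if}\ x=y\ \mathtt{then}\ \mathtt{out}(d,\mathsf a).
\end{aligned}$$

Every witness has $x=y=n$, so the input of $x$ must follow the output of $n$. Yet no path of either process forces $x=n$ through the tests that it passes. The required edge appears only when a failed test is turned into an equation.

## 4 Commutation

The main step is to remove a dependency that is not generic.

**Lemma 7.** Let $\sigma=\sigma_1.o.i.\sigma_2$ be the interleaving of a shortest witness, where $o$ is an output and $i$ an input. If $G$ has no edge $o\to i$, then $\sigma$ is the interleaving of a witness whose recipe at $i$ does not mention the handle of $o$.

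*Proof sketch.* We replace some occurrences of the messages learnt through $o$ by fresh attacker names. As Example 6 shows, a replacement that is harmless for one path may change the branches taken by the other process. We therefore consider all paths of both processes together.

Each path $\pi$ determines a set of occurrences that it does not need. Since there is no edge $o\to i$, this set includes all occurrences in the input $i$. Replacements can be superimposed, which gives a trace $t_I$ for every set $I$ of paths. Adding $\pi$ to $I$ does not affect whether $t_I$ follows $\pi$ and passes a fixed family of observations. So each path contributes zero to an alternating sum over $I$. The original witness contributes a nonzero term, and hence some $t_I$ with $I\ne\emptyset$ is also a witness. Appendix A gives the complete proof. ∎

**Theorem 8.** Let $A$ and $B$ be action-deterministic, and let $\sigma_1.e.e'.\sigma_2$ be the interleaving of a shortest witness. If $G$ has no edge $e\to e'$, then $\sigma_1.e'.e.\sigma_2$ is also the interleaving of a shortest witness.

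*Proof.* By Lemma 7, we may assume that the action at $e'$ uses no handle created at $e$. There is no control edge, so $e'$ is ready before $e$ on both sides. By action-determinism, the two actions are performed by two distinct processes that are present after $\sigma_1$. Exchanging the actions therefore leads to the same configurations. ∎

The new witness may have different messages, branches and frames from the old one. This is why the theorem can discard executions that have no equivalent reordering.

## 5 Reduction

Fix a strict total order $\prec$ on sites. We adapt the authorisation predicate of [5], with edges of $G$ in place of dependencies between messages.

**Definition 9.** A site $e$ is *authorised* after $\sigma$ if $\sigma$ is empty, or if $\sigma=\sigma_0.e_0$ and one of the following holds:

1. $e_0\to e$;
2. $e_0\prec e$, and $e$ is authorised after $\sigma_0$.

A trace is *flow-reduced* if each of its sites is authorised after the preceding ones.

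**Theorem 10.** Action-deterministic configurations $A$ and $B$ are trace equivalent if, and only if, they have no flow-reduced witness.

*Proof.* If there are witnesses, the shortest ones have finitely many interleavings. Take the lexicographically least. If some site $e$ in it is not authorised, it has a factor $e_0\ldots e_k.e$ with $e\prec e_0$ and no edge from any $e_j$ to $e$. Repeated use of Theorem 8 moves $e$ before $e_0$, contradicting minimality. ∎

### 5.1 Acyclic graphs

If $G$ is acyclic, we can choose $\prec$ to contain it. A trace is then flow-reduced exactly when its sites increase. Such a trace may still skip a ready action for good. Without replication, this choice can be removed too. Call a trace *eager* if it always performs the least ready site.

**Theorem 11.** Let $A$ and $B$ be action-deterministic and replication-free, and suppose that $\prec$ contains $G$. Then $A\approx B$ if, and only if, there is no eager witness.

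*Proof.* Suppose that there is a witness but no eager one. Choose a witness $\mathsf{tr}_1.\mathsf{tr}_2$ in which $\mathsf{tr}_1$ is eager, $\mathsf{tr}_2$ is increasing, and $\mathsf{tr}_1$ is as long as possible. Such a witness exists by Theorem 10, since traces have bounded length.

The trace $\mathsf{tr}_2$ is nonempty. Let $e$ be the least ready site after $\mathsf{tr}_1$. By maximality, $\mathsf{tr}_2$ starts with a larger site, so it does not contain $e$. Let $\alpha$ be an action at $e$, with an attacker name as recipe if it is an input.

The process that performs $\alpha$ takes no part in $\mathsf{tr}_2$. Hence both sides execute $\mathsf{tr}_1.\alpha.\mathsf{tr}_2$, the actions of $\mathsf{tr}_2$ keep their sites, and the final frames extend those of $\mathsf{tr}_1.\mathsf{tr}_2$.

Neither $\mathsf{tr}_1$ nor $\mathsf{tr}_1.\alpha$ is a witness, so $\alpha$ exposes the same skeletons on both sides. By action-determinism, these differ from the skeletons of the other processes at the end of the trace. Thus any difference in frames or in ready sites persists. So $\mathsf{tr}_1.\alpha.\mathsf{tr}_2$ is a witness, contradicting maximality. ∎

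### 5.2 Cyclic graphs

Let $H$ be a loop-free directed graph on $\{1,\ldots,n\}$. Let $\mathcal C_H$ be the class of pairs $(A,B)$ such that:

- each side has $n$ roles, and role $j$ performs one input and then at most one output, on its own channel $c_j$;
- there is a data edge from role $j$ to role $l$ only if $j\to l$ in $H$.

A set of total orders on sites is *complete for $H$* if every inequivalent pair in $\mathcal C_H$ has a witness that is increasing for one of these orders.

**Proposition 12.** The least size of a complete set for $H$ is the number of inclusion-maximal acyclic sets of edges of $H$.

*Proof.* For each maximal acyclic set, choose a topological order of the roles, and list their sites role by role. The data edges that point forward in a given shortest witness induce an acyclic set of edges of $H$. So one chosen order contains all these data edges, as well as the control edges. Sort the witness for this order by exchanging adjacent inversions. Each exchanged pair is still in its original relative order, so no edge leads from its first site to its second. Theorem 8 thus applies at every step.

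For the lower bound, let $H'$ be a maximal acyclic set. Let role $l$ output a private name $n_l$ if its input is the tuple formed by a constant and the names $n_j$ with $j\to l$ in $H'$. Give $A$ the initial frame $\mathsf h(\langle n_1,\ldots,n_n\rangle)$, and give $B$ the same roles with the initial frame $\mathsf h(n_0)$.

In a generic instance, each input is a variable or the expected tuple, so this pair belongs to $\mathcal C_H$. The frames can be distinguished exactly when all of $n_1,\ldots,n_n$ have been output. Every witness therefore respects all edges of $H'$. One order cannot do so for two distinct maximal sets, because their union has a cycle. ∎

## 6 Application

### 6.1 Static analysis

Definition 4 quantifies over interleavings, but any larger graph will do. We bound the data edges by a Horn clause abstraction in the style of [8], computed on the text of $X$.

Assume that bound variables and names are distinct. Let $U$ be the set of subterms of the initial frame, inputs, outputs and tests of $X$. Add the terms $\mathsf{vk}(k)$, $\mathsf{pk}(y_v)$ and $y_v$ as in Definition 3. Two terms are *compatible* if they unify after each variable occurrence is replaced by a distinct variable.

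Let $\bowtie$ be the least symmetric relation on $U$ that relates two compatible terms whenever they are:

- equal, or both opaque;
- the two sides of a test, or of an equation $k=\mathsf{pk}(y_v)$;
- corresponding arguments of related terms; or
- both related to a third term.

We form the following clauses over $U$.

1. $\mathsf{get}(u)$ for each output or initial frame entry $u$, and $\mathsf{put}(x)$ for each variable $x$.
2. $\mathsf{get}(x)\Rightarrow\mathsf{get}(v)$ and $\mathsf{put}(v)\Rightarrow\mathsf{put}(x)$, for each variable $x$ and non-variable $v\bowtie x$.
3. $\mathsf{put}(v_1),\ldots,\mathsf{put}(v_k)\Rightarrow\mathsf{put}(f(v_1,\ldots,v_k))$ for each constructor $f$.
4. $\mathsf{get}(\langle v_1,v_2\rangle)\Rightarrow\mathsf{get}(v_j)$ for $j=1,2$.
5. $\mathsf{get}(f(m,k)),\mathsf{put}(k')\Rightarrow\mathsf{get}(m)$ for each box $f(m,k)$ with key $k'$. If $f=\mathsf{aenc}$ and $k$ is a variable, $k'$ ranges instead over the terms with $\mathsf{pk}(k')\bowtie k$.
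6. $\mathsf{get}(v)\Rightarrow\mathsf{put}(v')$ for opaque terms $v\bowtie v'$.

For each message $v\in U$ deducible from the initial frame, replace all clauses concluding $\mathsf{put}(v)$ by the fact $\mathsf{put}(v)$. Then delete every clause that has an underivable premise. One atom *reaches* another if a chain of remaining clauses leads from the first to the second, going each time from a premise to the conclusion.

**Proposition 13.** This reachability relation is computable in time polynomial in the size of $X$. If prefixes $\mathtt{out}(c,u)$ and $\mathtt{in}(d,x)$ give rise to a data edge of $G_X$, then $\mathsf{get}(u)$ reaches $\mathsf{put}(x)$.

The proof is in Appendix B.

### 6.2 Private authentication

We consider the protocol of Abadi and Fournet [2], whose privacy relies on a decoy sent in an else branch. In the experiments of [5], compression handles seven parallel processes for this protocol, and adding reduction still gives seven.

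Each agent $a$ has a private key $k_a$, and we write $p_a=\mathsf{pk}(k_a)$. The roles of an initiator $a$ and a responder $b$ are

$$\begin{aligned}
I_{ab}={}&\mathtt{out}(c,\mathsf{aenc}(\langle n,p_a\rangle,p_b)).\ \mathtt{in}(c,x).\\
&\mathtt{if}\ x\ \mathtt{matches}\ \mathsf{aenc}(\langle n,\langle x',p_b\rangle\rangle,p_a)\ \mathtt{then}\ \mathtt{out}(c,\mathsf{ok})\ \mathtt{else}\ \mathtt{out}(c,\mathsf{ko}),\\[1mm]
R_{ab}={}&\mathtt{in}(d,y).\ \mathtt{if}\ y\ \mathtt{matches}\ \mathsf{aenc}(\langle y',p_a\rangle,p_b)\\
&\mathtt{then}\ \mathtt{out}(d,\mathsf{aenc}(\langle y',\langle m,p_b\rangle\rangle,p_a))\ \mathtt{else}\ \mathtt{out}(d,\mathsf{aenc}(m,p_b)).
\end{aligned}$$

A *scenario* is a finite parallel composition of such roles, each with its own channel and nonce. Roles are run by honest agents, with arbitrary partners. The initial frame contains all public keys and the private keys of dishonest agents.

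**Theorem 14.** Let $A$ and $B$ be scenarios with the same initiator channels and the same $n$ responder channels.

1. There is one interleaving, depending only on the channels, such that $A\approx B$ if, and only if, none of its prefixes is the interleaving of a witness.
2. A set of interleavings along which $A$ can reach all its final configurations has at least $n!$ elements.

*Proof.* (1) List the initiators' first outputs, then the input and output of each responder in turn, then the last two actions of each initiator in turn. Control edges point forward, and eager traces follow this list. By Theorem 11, it remains to consider data edges.

Give sort $N_{ab}$ to the names $n$ and variables $y'$ of the roles $I_{ab}$ and $R_{ab}$. Give sort $M_{ab}$ to their names $m$ and variables $x'$. Give one further sort to all private keys and all variables $y_v$. Extend sorts homomorphically to terms, and give each input variable the sort of its pattern.

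Challenges, replies and decoys are mutually incompatible. Two compatible challenges, or two compatible replies, concern the same pair $(a,b)$, and compatible decoys are equal. It follows by induction that $\bowtie$ preserves sorts. No term of the key sort occurs in an extractable position of an output, so clause 5 never opens a box addressed to an honest agent.

Follow a chain backwards from $\mathsf{put}(y)$ in $R_{ab}$. It leads to $\mathsf{put}$ of a challenge for $(a,b)$. This comes either from $\mathsf{get}$ of a challenge, which arises only as an initiator's first output, or from the components of the challenge.

Among these components, the public keys are given by facts. A component of sort $N_{ab}$ can lead further back only through $\mathsf{get}(n)$, for a name $n$ of that sort. If $a$ is dishonest, there is no such name. If $a$ is honest, this sort is output only inside boxes addressed to honest agents, so $\mathsf{get}(n)$ is underivable.

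By Proposition 13, data edges into responders come only from initiators' first outputs. The outputs $\mathsf{ok}$ and $\mathsf{ko}$ reach no input. Hence all edges point forward.

(2) Fix an order of the responders. Send the first one a well-formed challenge. Send each subsequent one a well-formed challenge whose field $y'$ is the previous reply, and then complete the execution. In the final frame, each reply after the first contains the nonce $m$ of the previous responder. Every execution that reaches this frame must therefore run the responders in the chosen order. ∎

The executions in (2) cannot be reordered by changing recipes. The reduced semantics of [5] therefore retains all $n!$ orders of the responders, for every choice of priorities.

## 7 Related Work

### 7.1 Partial order reduction

Deriving a reduction from a one-way commutation relation is classical; see the sleep sets of [17] and the semi-commutative reductions of [15]. Theorem 10 follows this pattern. What is new is the relation of Theorem 8, which preserves the existence of an attack without preserving the state reached.

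Dependency constraints originate in constraint differentiation [18], and were extended to equivalence in [5, 6]. Persistent and sleep sets are used in [7] to dispense with action-determinism. That method preserves final states, so it is subject to Theorem 14(2). The symmetry reductions of [10] identify permutations of interchangeable sessions. Theorem 14(1) needs no symmetry, since all responders may have different keys and partners.

### 7.2 Typing results

The closest work is that of Chrétien, Cortier and Delaune [11], who extend the typing result of Arapinis and Duflot [3] to equivalence. For type-compliant protocols without else branches, they show that an attack can be chosen well typed. In [12] they define a dependency graph and use its acyclicity to bound the number of sessions. SAT-Equiv [13] builds on the typing result. Our generic instances and flow graphs are inspired by these papers, and for their class one could presumably derive a scheduling result from them.

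We assume no type compliance and allow arbitrary else branches. The latter is the main difficulty: by Example 6, keeping the equalities that one process uses in an attack may destroy the attack. The alternating sum of Appendix A deals with this.

Branching is also treated by the type system of [14], which is a sound but incomplete proof method. The typing result of [16] covers branching as well, for alpha-beta privacy of type-flaw resistant protocols.

## 8 Conclusion

For action-deterministic processes over the standard primitives, trace equivalence can be checked using only the dependencies that unification produces within each process. This can replace factorially many interleavings by one, even where the reduction of concrete traces is already optimal.

The solver still has to split on tests, so the gain in running time remains to be measured. Our proof relies on syntactic unification and on each trace following at most one path. We do not know whether a similar result holds for theories such as exclusive or.

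## A Commutation

We use two standard facts about an idempotent mgu $\mu$ of a set of equations $\Gamma$. Both follow from its construction by unification closure [4].

- **(U1)** Every non-variable subterm of $v\mu$ is $v'\mu$ for a non-variable subterm $v'$ of $v$ or of $\Gamma$.
- **(U2)** Consider the least equivalence on subterms that contains $\Gamma$ and relates corresponding arguments of equivalent non-variable terms. If $x\mu$ is not a variable, then the class of $x$ contains a non-variable term.

We now prove Lemma 7. Fix a shortest witness $\mathsf{tr}$ with interleaving $\sigma=\sigma_1.o.i.\sigma_2$. Let $\Phi$ and $\Psi$ be its final frames in $A$ and $B$. An equation between recipes *holds* in a frame if both sides succeed with the same value. Exchanging $A$ and $B$ if necessary, we assume that either the final ready sites differ, or some equation holds in $\Phi$ but not in $\Psi$.

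### A.1 Plans

We first normalise the recipes, by a saturation in the manner of [1].

A *scheme* is built by constructors from attacker names and from symbols called *sources*. Each source abbreviates an *extraction*, which is an expression

$$\mathsf{pr}(w)\qquad\text{or}\qquad \mathsf{pr}(\mathsf{open}_f(z,K)).$$

Here $\mathsf{pr}$ is a possibly empty sequence of projections, $w$ is a handle, $z$ is an earlier source, and $K$ is a scheme over earlier sources. Unfolding the sources turns a scheme into a recipe. Each source has an *address*, consisting of an output and a position. Whenever the source succeeds, its value is the subterm at that address.

We create sources along the execution of $A$. Initially, and after each output, we repeat the following step for as long as possible. If an available extraction has an opaque value that is not the value of any scheme, we make it a new source. This terminates, because sources have distinct subterms of the frame as values.

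**Lemma 15.** After each saturation, every deducible message is the value of a scheme. In particular, it is an attacker name, a subterm of the frame, or a constructor applied to deducible messages.

*Proof.* The value of a handle, or of a successful $\mathsf{open}_f(z,K)$, is built by pairing from attacker names and opaque values of extractions. It is thus the value of a scheme.

Values of schemes are closed under constructors. They are closed under projections, since a scheme whose value is a pair is itself a pair. They are closed under $\mathsf{open}_f$, since a scheme for the box is either a source or of the form $f(R,K')$. ∎

The *canonical* scheme of such a value is the source with that value, if there is one. Otherwise it is the head of the value applied to the canonical schemes of its arguments. A new source never has the value of an earlier scheme, so canonical schemes do not change as sources are added. Their subterms are canonical.

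We use canonical schemes for the keys of all sources. We also replace each input recipe of $\mathsf{tr}$ by the canonical scheme of its value. The frames before each input are statically equivalent, so this changes no message in $B$ either.

A *check* is an equation of one of the forms

$$w=R,\qquad \mathsf{open}_f(z,K)=R,\qquad z=f(R_1,\ldots,R_k),$$

where $K$, $R$ and the $R_j$ are canonical.

**Lemma 16.** If some equation holds in $\Phi$ but not in $\Psi$, then either a source fails in $\Psi$, or some check holds in $\Phi$ but not in $\Psi$.

*Proof.* Suppose that neither happens. We show by induction that each recipe $M$ that succeeds in $\Phi$ has the same value in $\Psi$ as the canonical scheme of its value in $\Phi$. All equations of $\Phi$ then hold in $\Psi$.

Attacker names and projections are immediate. Handles are covered by the first form of check. A constructor applied to canonical schemes is either canonical or covered by the third form. Opening a source is covered by the second form.

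There remains $\mathsf{open}_f(f(R,K'),K)$. Depending on $f$, it succeeds exactly when $K'=K$, $K'=\mathsf{pk}(K)$ or $\mathsf{vk}(K')=K$ holds. These equations pass from $\Phi$ to $\Psi$ by canonicity and the constructor case, and the result is $R$. ∎

The *plan* $t$ consists of $\sigma$, the input schemes, the sources and, if there is one, a check that holds in $\Phi$ but not in $\Psi$. Its *slots* are the places that hold a scheme: the inputs, the keys of sources, and the places of $K$, $R$ and the $R_j$ in the check. Let $T$ be the finite set of all sources and all subterms of schemes in slots.

An *$o$-source* is a source created by the saturation that follows $o$. The *late* slots are the inputs from $i$ onwards, the keys of sources created after $i$, and the slots of the check. Inputs that are not late contain no $o$-source.

### A.2 Variants

Let $\mathcal P$ be the disjoint union of the sets of paths of $A$ and of $B$ over $\sigma$. For each $o$-source $z$ and each nonempty $J\subseteq\mathcal P$, take a fresh attacker name $z^J$, called a *coloured name*. Put $z^\emptyset=z$.

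A *colouring* of a scheme replaces each occurrence of each $o$-source $z$ by some $z^J$. Let $T^*$ be the set of colourings of members of $T$. It is closed under subterms. A *variant* of $t$ is obtained by colouring the schemes in its late slots. Unfolding a variant gives a trace with interleaving $\sigma$.

For a variant $s$ and a frame, consider these conditions:

- **(C1)** all sources succeed, and the check, if any, holds;
- **(C2)** all sources have opaque values;
- **(C3)** distinct members of $T^*$ have distinct values.

They are invariant under static equivalence. For (C2), note that being a pair and being a given attacker name can both be tested.

Put $F_X(s)=1$ if $X$ executes the trace of $s$, its final frame satisfies (C1)–(C3), and its final ready sites are those of $A$ after $\mathsf{tr}$. Put $F_X(s)=0$ otherwise.

We have $F_B(t)=0$ by construction, and we claim that $F_A(t)=1$. Only (C3) needs an argument. Suppose that two colourings have the same value. Replacing coloured names by the values of their sources shows that both colour the same canonical scheme. Their leaves then agree, because the $z^J$ have distinct values for distinct $J$.

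If $F_A(s)\ne F_B(s)$, then the trace of $s$ is a witness. Indeed, one side executes it, so both do by Lemma 2, as there is no shorter witness.

We now split $F_X$ according to paths. A variant $s$ *solves* $\pi$ if there is a ground substitution $\lambda_s$ such that, in the frame of outputs instantiated by $\lambda_s$, condition (C1) holds and the scheme at each input $e$ has value $u_e\lambda_s$. Failed tests are ignored here. The substitution $\lambda_s$ is computed from left to right by matching, so it is unique. We write $[R]_s$ for the resulting value of a scheme $R$. The solution is *clean* if (C2) and (C3) also hold.

Put $\chi_\pi(s)=1$ if $s$ is a clean solution of $\pi$, no failed test matches under $\lambda_s$, and $\pi$ has the required final ready sites. Put $\chi_\pi(s)=0$ otherwise. A trace follows at most one path of $X$, so

$$F_X(s)=\sum_{\pi\text{ path of }X\text{ over }\sigma}\chi_\pi(s).\tag{1}$$

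Let $\Pi\subseteq\mathcal P$ be the set of paths for which $\chi_\pi$ is not identically zero, and fix $\pi\in\Pi$. Before $i$, all solutions of $\pi$ have the same values as the actual execution of $\mathsf{tr}$ by the corresponding configuration. In particular, each $o$-source has a fixed opaque value, which contains no coloured name.

For $L\subseteq\mathcal P$, let $\theta_L$ replace each $z^J$ by $z^{J\setminus L}$. When $\theta_L$ is applied to messages, $z^\emptyset$ stands for the fixed value of $z$. Equalities and successful destructor applications are stable under replacing attacker names by messages. Hence, if $s$ solves $\pi$, so does $s\theta_L$, and

$$\lambda_{s\theta_L}=\lambda_s\theta_L,\qquad [R\theta_L]_{s\theta_L}=[R]_s\theta_L.\tag{2}$$

The same holds for initial segments of the left-to-right computation. We write $\lfloor m\rfloor$ for $m\theta_{\mathcal P}$. Taking $L=\mathcal P$ shows that $t$ solves $\pi$ and satisfies (C2) there. It need not satisfy (C3), and failed tests may match.

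### A.3 Shapes

Keep $\pi\in\Pi$ fixed. Extend $\lambda_t$ to a ground substitution $\lambda$ as follows. For each failed test that matches under $\lambda_t$, give its local variables their matching values. Give the other local variables arbitrary values. Then choose the value of each $y_v$ so that $k=\mathsf{pk}(y_v)$ is satisfied whenever possible.

Let $\mu$ be an idempotent mgu of all the optional equations that $\lambda$ satisfies. Then $v\mu\lambda=v\lambda$ for every $v$. A *shape* is a subterm of $v\mu$, where $v$ is a term of $\pi$, of a failed test, or of the pool. Shapes contain no attacker names. By (U1), every opaque shape is the $\mu$-instance of a term of the pool. The choice of $\mu$ therefore gives:

- **(S1)** Two opaque shapes with the same $\lambda$-instance are equal.
- **(S2)** If a shape $v$ is a box and $v\lambda$ has a key, then $v$ has a key, which is a shape.

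**Lemma 17.** Let $s$ be a clean solution of $\pi$.

(a) The address of each source $z$ exists in $\pi\mu$ and holds an opaque shape $\hat z$. Moreover, $\hat z$ is the only non-variable shape whose $\lambda$-instance is $[z]_t$.

(b) Let $q$ be a variable position of $u_e\mu$ that is also a position of $u_e\lambda_s$. Then $u_e\lambda_s|_q=[R]_s$ for a subterm $R$ of the scheme that $s$ places at some input no later than $e$.

*Proof.* The second sentence of (a) follows from the first by (S1). We prove the rest by simultaneous induction along the plan.

For (b) at an output, $q$ lies within $x\mu$ for a variable $x$ of $u_e$. This variable occurs in an earlier input, where the induction hypothesis applies.

For (b) at an input, follow $q$ in its scheme. If we reach $q$, we are done. Otherwise we meet a source $z$ strictly above $q$. By (a), the subterm of $u_e\mu$ at that point is $\hat z$. We conclude by (b) for the output that contains the address of $z$.

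For (a), let $(e,q)$ be the address of $z$, and let $q_0$ be the position at which its final projections start. This position exists in $u_e\mu$, since it is either the root or the first argument of the box $\hat z'$ of an earlier source $z'$.

Suppose that we meet a variable of $u_e\mu$ between $q_0$ and $q$, endpoints included. By (b), the message at that position is the value of a subterm of an input scheme preceding $e$. By (C2), a scheme whose value is a pair is itself a pair. So $[z]_s$ is also the value of a subterm of that input scheme. This subterm is not $z$, which is created after $e$. This contradicts (C3).

Hence $u_e\mu|_q$ exists and is not a variable. It is opaque, because its $\lambda$-instance $[z]_t$ is opaque. ∎

We assign a shape to each slot:

- an input $e$ has shape $u_e\mu$;
- a key used to open $z$ has shape $\mathrm{key}(\hat z)$, which exists by (S2);
- the slot $R$ in a check $w=R$ has the term of $w$ in $\pi\mu$ as its shape;
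- the slot $R$ in a check $\mathsf{open}_f(z,K)=R$ has shape $\hat z|_1$;
- the slot $R_j$ in a check $z=f(R_1,\ldots,R_k)$ has shape $\hat z|_j$.

In each case, the $\lambda$-instance of the shape is the value of the slot under $t$. We say that $\pi$ *cuts* an occurrence of an $o$-source in a late slot if this occurrence lies at or below a variable position of the slot's shape.

**Lemma 18.** Every $\pi\in\Pi$ cuts all occurrences of $o$-sources in the input $i$.

*Proof.* We first show that $\pi\mu$ is feasible. Descend simultaneously through the scheme and the shape of a slot. They have the same constructors until the shape has a variable or the scheme has a source $z$. In the second case, if the shape is not a variable there, it is $\hat z$ by Lemma 17(a). So the shape is deducible from the shapes of the sources in the scheme. By induction along the plan, every $\hat z$ and every input term of $\pi\mu$ is deducible from the outputs available at that point.

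There is no data edge $o\to i$. Hence $u_i\mu$ is deducible from the outputs of $\pi\mu$ that precede $o$, which we denote by $\Phi_0$.

Let $R$ be the scheme of $t$ at $i$. Suppose that an $o$-source $z$ occurs in $R$ at a position $q$ and is not cut. Then $u_i\mu|_q=\hat z$. Descend from the root towards $q$, applying the last statement of Lemma 15 to $\Phi_0$. We find a prefix $q'$ of $q$ such that $v=u_i\mu|_{q'}$ is deducible from $\Phi_0$, and is either a subterm of $\Phi_0$ or equal to $\hat z$.

In both cases, all variables of $v$ and of $\Phi_0$ occur in inputs of $\sigma_1$. By Lemma 17(b), and since all solutions agree before $i$, their $\lambda$-values are deducible before $o$. So $v\lambda=[R|_{q'}]_t$ is deducible before $o$ in the actual execution of $\mathsf{tr}$ by the configuration to which $\pi$ belongs.

The frames of $A$ and $B$ after $\sigma_1.o$ are statically equivalent. Therefore the value of $R|_{q'}$ is also deducible before $o$ in $A$. Its canonical scheme then contains no $o$-source. But this scheme is $R|_{q'}$, which contains $z$. ∎

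### A.4 Invariance

For $I\subseteq\Pi$, let $t_I$ be the variant that gives each occurrence of an $o$-source in a late slot the colour

$$\{\pi\in I : \pi\text{ cuts this occurrence}\}.$$

Thus $t_\emptyset=t$.

**Lemma 19.** If $\pi\in\Pi$ and $I\subseteq\Pi\setminus\{\pi\}$, then $\chi_\pi(t_I)=\chi_\pi(t_{I\cup\{\pi\}})$.

*Proof.* Write $s=t_I$, $r=t_{I\cup\{\pi\}}$ and $\theta=\theta_{\{\pi\}}$, so that $s=r\theta$. By (2), we may assume that $s$ solves $\pi$, since otherwise both sides are zero.

A member of $T^*$ is *marked* if each of its leaves of the form $z^J$, including the case $J=\emptyset$, has $\pi\in J$. The map $\theta$ is injective on marked schemes.

We say that a message $m$ *fits* a term $v$ in the following cases:

- **(F1)** $v$ is a variable, and $m=[R]_r$ for a marked $R\in T^*$;
- **(F2)** $v$ is not a variable, and $m$ is a coloured name $z^J$ with $\pi\notin J$;
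- **(F3)** $v$ is not a variable, $m$ has the same head as $v$, and the arguments of $m$ fit those of $v$.

A private name counts as a head without arguments. Fitting passes to subterms at positions common to $m$ and $v$.

*Step 1: values fit their shapes.* As far as the computation of $\lambda_r$ succeeds, each $x\lambda_r$ fits $x\mu$, each $[z]_r$ fits $\hat z$, and the value of the next input slot or late slot fits its shape.

We argue by induction along the plan. The claim for variables implies that each output $u_e\lambda_r$ fits $u_e\mu$. This gives the claim for sources.

For a slot, descend through its scheme and its shape. At a variable of the shape, the remaining scheme is marked, either by the definition of $r$ or because it contains no $o$-source. So (F1) applies. At a non-variable position, there are three possibilities. The scheme has the same constructor, and we continue. Or it has a coloured name at an occurrence that $\pi$ does not cut, and (F2) applies. Or it has a source $z$, the shape there is $\hat z$, and the induction hypothesis applies.

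Finally, when an input matches $u_e$, taking subterms gives the claim for its variables.

*Step 2: uniqueness.* Let $N$ be the least size of a message that is the value under $s$ of two distinct members of $T^*$, with $N=\infty$ if there is none. Call $(m,v)$ *small* if $m\theta$ has size less than $N$, or if it has size $N$ and $v$ is not a variable. We claim:

> If $m$ and $m'$ fit $v$, the pair $(m,v)$ is small, and $m\theta=m'\theta$, then $m=m'$.

We argue by induction on $v$. If $v$ is a variable, write $m=[R]_r$ and $m'=[R']_r$ with $R,R'$ marked. By (2) and smallness, $R\theta=R'\theta$, so $R=R'$.

Otherwise, $\theta$ fixes the names in (F2) and preserves the heads in (F3), which are not attacker names. So the same case applies to both messages. In (F2) they are equal, and in (F3) we apply the induction hypothesis to the arguments.

*Step 3: matching.* Suppose that $s$ is clean, so that $N=\infty$. Let $p$ be a term without attacker names. We claim:

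> If $m$ fits $p\nu$ and $m\theta=p\eta$, then $m=p\eta'$, where $x\eta'$ is the unique message that fits $x\nu$ and has image $x\eta$ under $\theta$.

Case (F2) cannot occur at a non-variable position of $p$, since $\theta$ would leave an attacker name there. So $m$ has the symbols of $p$ at all these positions. By Step 2, its subterms at the different occurrences of a variable are equal, and are determined as stated.

*Step 4: if $s$ is clean, then $r$ solves $\pi$.* Before $i$, the computations for $r$ and $s$ coincide. We continue from left to right, using Step 1 and (2).

At an input $e$, apply Step 3 with $p=u_e$, $\nu=\mu$ and $\eta=\lambda_s$. By uniqueness, the resulting match agrees with $\lambda_r$ on the variables already bound.

To open $z$ with $K$, apply Step 3 to $\langle[z]_r,[K]_r\rangle$, which fits $\langle\hat z,\mathrm{key}(\hat z)\rangle$. Take for $p$ the appropriate term among

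$$\langle\mathsf{senc}(x,y),y\rangle,\qquad\langle\mathsf{aenc}(x,\mathsf{pk}(y)),y\rangle,\qquad\langle\mathsf{sign}(x,y),\mathsf{vk}(y)\rangle.$$

For a projection, take $p=\langle x,y\rangle$. The corresponding shape is a pair by Lemma 17(a).

Finally, the two sides of the check fit the same shape and have the same image under $\theta$. They are equal by Step 2.

*Step 5: if $r$ solves $\pi$, then $r$ is clean exactly when $s$ is.* The value $[z]_r$ fits the opaque shape $\hat z$. So it is either a name fixed by $\theta$ or has the head of $\hat z$. Hence (C2) holds for both variants or for neither. Assume that it holds.

Suppose that $s$ satisfies (C3) and that $[R]_r=[R']_r$. By (2), $R\theta=R'\theta$, so $R$ and $R'$ colour the same scheme. Comparing values at the coloured leaves gives $R=R'$. Thus $r$ satisfies (C3).

For the converse, we first prove a lifting property:

> Let $m$ fit a shape $v$, with $(m,v)$ small and $\lfloor m\rfloor=v\lambda$. If $R\in T^*$ and $[R]_s=m\theta$, then $m=[R']_r$ for some $R'\in T^*$ that colours the same scheme as $R$.

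We argue by induction on $v$.

- In case (F1), write $m=[R']_r$. By (2) and smallness, $R'\theta=R$.
- In case (F2), condition (C2) forces $R$ to be the name $m$. Take $R'=R$.
- In case (F3), if $R$ starts with a constructor, apply the induction hypothesis to the arguments. Otherwise $R$ is a source $z$. Then $[z]_t=\lfloor[z]_s\rfloor=\lfloor m\rfloor=v\lambda$, so $v=\hat z$ by Lemma 17(a). Steps 1 and 2 give $m=[z]_r$. Take $R'=z$.

Now suppose that $r$ satisfies (C3) and that $N<\infty$. Take two distinct members of $T^*$ that have the same value of size $N$ under $s$. One of them is a source $z$, since otherwise their arguments would give a smaller collision. Call the other one $R$.

Apply the lifting property with $m=[z]_r$ and $v=\hat z$. We obtain $[R']_r=[z]_r$, so $R'=z$ by (C3). Thus $R$ is a colouring of $z$. Its value is opaque, so $R=z$, a contradiction.

*Step 6: failed tests.* By Steps 4 and 5, it remains to consider the case where both variants are clean solutions. A failed test that matches under $\lambda_r$ also matches under $\lambda_s=\lambda_r\theta$.

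Conversely, suppose that $(u,p)$ matches under $\lambda_s$. Applying $\lfloor\cdot\rfloor$ shows that it matches under $\lambda_t$, so $u\mu=p\mu$. The message $u\lambda_r$ therefore fits $p\mu$. Its image under $\theta$ is an instance of $p$ by an extension of $\lambda_s$. By Step 3, $u\lambda_r$ is an instance of $p$, and by uniqueness the match agrees with $\lambda_r$ on non-local variables. So the test matches under $\lambda_r$.

The final ready sites depend only on $\pi$. Hence $\chi_\pi(s)=\chi_\pi(r)$. ∎

### A.5 Proof of Lemma 7

For each $\pi\in\Pi$, pairing $I$ with $I\cup\{\pi\}$ and applying Lemma 19 gives $\sum_{I\subseteq\Pi}(-1)^{|I|}\chi_\pi(t_I)=0$. Paths outside $\Pi$ contribute nothing to (1). Therefore

$$\sum_{I\subseteq\Pi}(-1)^{|I|}\bigl(F_A(t_I)-F_B(t_I)\bigr)=0.$$

The term for $I=\emptyset$ equals $1$. So $F_A(t_I)\ne F_B(t_I)$ for some nonempty $I$, and the trace of $t_I$ is a witness with interleaving $\sigma$.

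By Lemma 18, every occurrence of an $o$-source in its input $i$ has been replaced by an attacker name. The remaining sources in that input were created before $o$. Its recipe therefore does not mention the handle of $o$. ∎

## B Static analysis

*Proof of Proposition 13.* The set $U$ has linearly many elements. Compatibility, the relation $\bowtie$, deducibility from the initial frame [1], derivability from ground Horn clauses and reachability are all computable in polynomial time.

Consider a feasible generic instance that justifies a data edge $o\to i$. Before any unification, the terms of the symbolic execution are *copies* $\tilde v$ of terms $v\in U$, with variables and session names renamed. By (U1), the terms of the pool are instances of opaque copies.

The generic instance is thus obtained by applying an mgu $\mu$ of a set of equations between copies. Each equation relates the two sides of a test, the two sides of some $k=\mathsf{pk}(y_v)$, or two opaque terms.

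Copies that are equivalent in the sense of (U2) have the same $\mu$-instance, so their originals are compatible. By induction on that equivalence, the originals are related by $\bowtie$. Hence (U2) gives:

> (∗) If $x$ is a variable and $\tilde x\mu$ is not, then $\tilde x\mu=\tilde v\mu$ for a copy of some non-variable $v\bowtie x$.

Saturate the outputs preceding $i$ as in Lemma 15, with variables regarded as attacker names. Say that a derivation from the clauses *accounts for* a term if this term is deducible from the initial frame together with those outputs preceding $i$ whose facts $\mathsf{get}(u)$ occur in the derivation. We prove two statements, by induction on the size of the unfolded recipe, with (i) before (ii).

(i) The value of a successful extraction is $\tilde v\mu$ for some $v\in U$, and some derivation of $\mathsf{get}(v)$ accounts for it.

(ii) If a scheme has value $\tilde v\mu$, then some derivation of $\mathsf{put}(v)$ accounts for it.

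For (i), handles are covered by clause 1. Before each destructor, use (∗) and clause 2 to make $v$ a non-variable term. A projection is then covered by clause 4. An opening is covered by clause 5, with (ii) applied to its key. If the box is $\mathsf{aenc}(m,k)$ with $k$ a variable, then (∗) supplies the required term $\mathsf{pk}(k')\bowtie k$.

For (ii), if $\tilde v\mu$ is a variable, use clause 1. Otherwise, use (∗) and clause 2 to make $v$ a non-variable term. If $v$ is a message deducible from the initial frame, use its fact. If not, the scheme either starts with a constructor or is a source. In the first case, use clause 3. In the second, (i) and (∗) give a derivation of $\mathsf{get}(v')$ for an opaque $v'$ with $\tilde v'\mu=\tilde v\mu$. Then $v'\bowtie v$, and clause 6 applies.

By feasibility and Lemma 15, statement (ii) applies to the variable $x$ of the input $i$. The term at $i$ is not deducible without $o$, so the fact $\mathsf{get}(u)$ of that output occurs in the derivation. The branch from this fact to the root shows that $\mathsf{get}(u)$ reaches $\mathsf{put}(x)$. ∎
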